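# 3-WL AT LINEAR DEPTH: A SHORT PROOF OF UNIVERSAL GRAPH IDENTIFICATION VIA ITERATED LINE GRAPHS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

No fixed dimension of the Weisfeiler–Leman (WL) test distinguishes all graphs. Yang recently proved that dimension three suffices if the test is also run on iterated line graphs. We give a short, elementary proof of this theorem, whose only external ingredient is Whitney's theorem on line graphs. We study sets of vertices whose individualization makes color refinement discrete. Replacing a connected set of this kind by the edges of a spanning tree gives a smaller one in the line graph, and a final construction reduces it to a single vertex. The proof also bounds the depth: non-isomorphic graphs on $n$ vertices are distinguished at depth $0$ or at depth $n+1$. This bound is optimal up to a constant factor.

## 1 INTRODUCTION

The Weisfeiler–Leman (WL) tests are the usual measure of which graphs a graph neural network can tell apart (Xu et al., 2019; Morris et al., 2019). Each test of fixed dimension fails on some non-isomorphic pair (Cai et al., 1992). One way to separate more pairs is to keep the test and transform its input.

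The line graph $L(G)$ is a natural choice, since it determines a connected graph with only one exception (Whitney, 1932). Yang (2026a) shows that, outside this exception, 3-WL equivalence passes from line graphs back to their connected roots. Kunisky & Sawczuk (2026) determine the WL dimension needed to transfer equivalence in the other direction. The main theorem of Yang (2026b, Theorem 2) is that, for finite simple graphs,

$$G\cong H\quad\Longleftrightarrow\quad L^r(G)\equiv_{3\text{-WL}}L^r(H)\ \text{ for every } r\ge 0. \tag{1}$$

To our knowledge, the proof in that paper is the only earlier proof of (1). It uses the backward transfer of Yang (2026a) to relate coherent matrix algebras at different depths. Within these algebras it builds Kneser quotients, endpoint relations, tagged copies and an encoding of vertex tuples. It then needs the degree-growth theorem of Hartke & Higgins (2003) and a matching of components across all depths.

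We prove (1) without these tools. Our argument works with vertex colorings of one graph at a time. It finds a vertex of $L^r(G)$ whose individualization lets ordinary color refinement tell all vertices apart. The second graph and the 3-WL test enter only in the last step.

Several ingredients come from earlier work. Describing a vertex by the colors of its incident edges is the *star profile* of Yang (2026a), who applies it to stable 3-WL colors. We follow Yang (2026b) in treating paths, cycles and the claw at depth zero, and in using Whitney's theorem to return to the root. Writing vertices of iterated line graphs as nested pairs is related to the histories of Knor & Niepel (1998). Vertex sets whose individualization makes refinement discrete are a standard notion (see Arvind et al., 2016). Our last step reproves two known facts: a discrete stable coloring identifies a graph (Immerman & Lander, 1990), and 3-WL subsumes color refinement with one marked vertex (Frasca et al., 2022; Rattan & Seppelt, 2023).

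**Contributions.**

1. For every connected $n$-vertex graph other than a path, a cycle or one of six small graphs, we show that one marked vertex makes color refinement discrete at each depth $r\ge n+1$ (Section 3.1).
2. We deduce (1) for all finite simple graphs, using only depths $0$ and $n+1$ (Section 3.2).
3. We show that color refinement with one marked vertex can replace 3-WL in this result (Section 3.3).

## 2 BACKGROUND AND NOTATION

Graphs are finite and simple. The empty graph is allowed, but connected graphs are nonempty. We regard an edge $uv$ as the set $\{u,v\}$. For a connected graph $Z$, let $m_Z(G)$ be the number of components of $G$ isomorphic to $Z$.

**Line graphs.** The vertices of $L(X)$ are the edges of $X$, and two distinct edges are adjacent when they intersect. Put $L^0(X)=X$ and $L^{r+1}(X)=L(L^r(X))$. The exponent $r$ is the *depth*.

**Weisfeiler–Leman refinement.** As in Yang (2026b), 3-WL means the following refinement of ordered pairs, also called 2-FWL. The color $c_0(u,v)$ says whether $u,v$ are equal, adjacent or neither, and

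$$c_{t+1}(u,v)=\Big(c_t(u,v),\ \{\!\{(c_t(u,w),c_t(w,v)) : w\}\!\}\Big), \tag{2}$$

where $w$ ranges over the graph containing $u$ and $v$. To compare $Y$ and $Y'$, we refine until the partition of $V(Y)^2\sqcup V(Y')^2$ stops changing, and call the resulting coloring $c$. It is *stable*: in either graph, the color $c(u,v)$ determines both $c_0(u,v)$ and the multiset of pairs $(c(u,w),c(w,v))$. We write $Y\equiv_{3\text{-WL}}Y'$ if each color occurs equally often in the two graphs.

**Equitable colorings and bases.** A *coloring* of a graph is any function on its vertices. It is *equitable* if vertices of the same color have the same multiset of colors on their neighbors. A vertex is *unique* if no other vertex has its color, and a coloring is *discrete* if every vertex is unique.

A set $S\subseteq V(X)$ is a *base* of $X$ if every equitable coloring in which all vertices of $S$ are unique is discrete. In other words, color refinement (1-WL) separates all vertices once those of $S$ are individualized. The set $V(X)$ is a base, and so is every superset of a base.

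**Exceptional graphs.** A connected graph is *ordinary* if it has at least five vertices, at least five edges and a vertex of degree at least three. All other connected graphs are *exceptional*.

## 3 SMALL BASES AND UNIVERSAL IDENTIFICATION

We first show that line transformations shrink a base to one vertex, and then deduce identification. The complete proofs are in Appendices A and B.

### 3.1 FROM ONE LINE STEP TO A ONE-VERTEX BASE

**Theorem 1** (One vertex suffices). *If $G$ is an ordinary graph with $n$ vertices and $r\ge n+1$, then $L^r(G)$ has a base consisting of one vertex.*

*Proof idea.* An equitable coloring of $L(X)$ colors the edges of $X$. The multisets of colors at the vertices then form an equitable coloring of $X$. If this coloring is discrete and one edge is unique, all edges are unique. It follows that if the vertices of a tree with at least two edges form a base of $X$, then its edges form a base of $L(X)$.

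A tree has one edge fewer than it has vertices, and its line graph is connected. Starting from $V(G)$ and repeatedly taking spanning trees, we reach a triangle at depth $n-3$. Four more steps turn the triangle into one vertex (Appendices B.1 and B.2). □

### 3.2 WHICH DEPTHS IDENTIFY A GRAPH?

**Theorem 2** (Identification at linear depth). *Let $G,H$ be finite simple graphs, let $n=|V(G)|$, and fix any $r\ge n+1$. Then*

$$G\cong H\quad\Longleftrightarrow\quad G\equiv_{3\text{-WL}}H\ \text{ and }\ L^r(G)\equiv_{3\text{-WL}}L^r(H).$$

*In particular, (1) holds.*

*Proof idea.* Let $Z$ be a connected graph that is determined by its degrees or has a one-vertex base. Then 3-WL counts the components isomorphic to $Z$. Thus depth zero counts the exceptional components of $G$. By Theorem 1 and Whitney's theorem, depth $r$ counts the ordinary ones (Appendices B.3 and B.4). □

### 3.3 ONE MARKED VERTEX CAN REPLACE 3-WL

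Write $Y\approx Y'$ if there is a bijection $x\mapsto x'$ from $V(Y)$ to $V(Y')$ such that, for every $x$, color refinement does not distinguish $Y$ with $x$ marked from $Y'$ with $x'$ marked. This is the only consequence of 3-WL equivalence that the proof uses.

**Corollary 3** (Identification by vertex marking). *Theorem 2 remains true with $\approx$ in place of $\equiv_{3\text{-WL}}$.*

## 4 DISCUSSION AND CONCLUSION

Iterated line graphs identify graphs because they trade individualized vertices for depth. Individualizing all $n$ vertices trivially determines a graph, each spanning-tree step saves one vertex, and 3-WL can afford one.

Yang (2026b, Appendix E.3) gives pairs of order $n$ whose first separating depth is $\Omega(n)$. Together with Theorem 2, this shows that the worst-case first separating depth is $\Theta(n)$. We do not know the best constant. The result gives no efficient isomorphism test, since $L^{n+1}(G)$ can have $2^{\Omega(n^2)}$ vertices.

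## A MATHEMATICAL BACKGROUND

### A.1 THE CITED RESULT

**Whitney's theorem** (Whitney, 1932). *Let $X,Y$ be connected graphs, each with at least one edge. If $L(X)\cong L(Y)$, then either $X\cong Y$, or one of them is $K_3$ and the other is $K_{1,3}$.*

### A.2 ELEMENTARY FACTS

The line graph of a connected graph with an edge is connected. Hence the components of $L^r(G)$ are the nonempty graphs $L^r(D)$, as $D$ ranges over the components of $G$. We also use the following observation.

> (T) In a connected graph with at least four vertices, every triangle has a vertex with a neighbor outside the triangle.

**Lemma 4** (Exceptional and ordinary graphs).

*(a) A connected graph with the same degree multiset as an exceptional graph is isomorphic to it.*

*(b) If $X$ is ordinary, then so is $L(X)$.*

*Proof.* (a) Whether a connected graph is exceptional depends only on its degree multiset. The exceptional graphs are the paths, the cycles, four further graphs on four vertices and two further trees on five vertices. These last six have degrees $3111$, $3221$, $3322$, $3333$, $41111$ and $32111$. No two graphs in the whole list have the same degree multiset.

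(b) The graph $L(X)$ is connected, has at least five vertices and contains a triangle. It therefore has at least five edges and, by (T), a vertex of degree at least three. □

## B PROOFS OF THE MAIN RESULTS

### B.1 MOVING COLORINGS BETWEEN A GRAPH AND ITS LINE GRAPH

Let $\chi$ be a coloring of $L(X)$, viewed as a coloring of the edges of $X$. The *star profile* of $v\in V(X)$ is the multiset

$$\chi^{\downarrow}(v)=\{\!\{\chi(e): e\in E(X),\ v\in e\}\!\}.$$

This defines a coloring $\chi^\downarrow$ of $X$ with the following property.

> (P) If $F\subseteq E(X)$ is a union of color classes of $\chi$, then $\chi^\downarrow(v)$ determines how many edges of $F$ contain $v$.

**Lemma 5** (Equitability descends). *If $\chi$ is an equitable coloring of $L(X)$, then $\chi^\downarrow$ is an equitable coloring of $X$.*

*Proof.* For an edge $uv$, the multiset sum $\chi^\downarrow(u)+\chi^\downarrow(v)$ consists of two copies of $\chi(uv)$ and the colors of the edges adjacent to $uv$. By equitability, it depends only on $\chi(uv)$. Canceling one summand gives, for all edges $uv$ and $u'v'$,

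$$\chi(uv)=\chi(u'v')\ \text{ and }\ \chi^\downarrow(u)=\chi^\downarrow(u')\quad\Longrightarrow\quad\chi^\downarrow(v)=\chi^\downarrow(v'). \tag{B.1}$$

If $\chi^\downarrow(u)=\chi^\downarrow(u')$, there is a color-preserving bijection from the edges at $u$ to the edges at $u'$. By (B.1), it matches the neighbors of $u$ with neighbors of $u'$ having the same profiles. □

**Lemma 6** (Discreteness lifts). *Let $X$ be connected with at least five vertices. Let $\chi$ be an equitable coloring of $L(X)$ such that $\chi^\downarrow$ is discrete.*

*(a) Adjacent edges of $X$ have different colors.*

*(b) If some edge of $X$ is unique, then $\chi$ is discrete.*

*Proof.* (a) If $\chi(uv)=\chi(uv')$, then (B.1) gives $\chi^\downarrow(v)=\chi^\downarrow(v')$, so $v=v'$.

(b) Call an edge *repeated* if it is not unique, and suppose that a repeated edge exists. The unique edges and their endpoints form a subgraph of $X$. Let $K$ be one of its components. Some repeated edge meets $V(K)$, for otherwise every edge meeting $V(K)$ would lie in $K$, and connectivity would give $K=X$.

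Let $e$ be any repeated edge meeting $V(K)$, and let $e'$ be any other edge of its color. By (a), $e$ and $e'$ are disjoint. By equitability, a unique edge is adjacent to $e$ exactly when it is adjacent to $e'$. So every unique edge meeting $e\cup e'$ has one end in $e$ and the other in $e'$. Following paths in $K$ from a vertex of $e$, we find that

$$K\text{ is bipartite, with sides } V(K)\cap e\ \text{ and }\ V(K)\cap e'. \tag{B.2}$$

Since $K$ is connected, every choice of $e,e'$ gives the same two sides, up to order.

*Case 1: $K$ is a single edge $uv$.* All other edges at $u$ or $v$ are repeated. By (B.2), the color of each such edge at $u$ also occurs at $v$, and conversely. By (a), no color occurs twice at a vertex. Hence $\chi^\downarrow(u)=\chi^\downarrow(v)$, a contradiction.

*Case 2: $K$ has at least three vertices.* Then one side is all of $e$ or all of $e'$. By symmetry, assume it is $e$. By (B.2), any repeated edge meeting this side contains the whole side, and so equals $e$. Thus all edges adjacent to $e$ are unique. By equitability, so are all edges adjacent to $e'$. Each of these edges joins $e$ to $e'$, so no edge leaves the four-vertex set $e\cup e'$. This is impossible, because $X$ is connected with at least five vertices. □

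### B.2 SHRINKING A BASE TO ONE VERTEX

**Lemma 7** (From a tree to its edges). *Let $X$ be ordinary, and let $T$ be a subgraph of $X$ that is a tree with at least two edges. If $V(T)$ is a base of $X$, then $E(T)$ is a base of $L(X)$.*

*Proof.* Let $\chi$ be an equitable coloring of $L(X)$ in which all edges of $T$ are unique. By (P), the profile of a vertex determines the set of edges of $T$ that contain it. For $v\in V(T)$ this set is nonempty. No other vertex $v'$ has the same set, since otherwise $T$ would be the single edge $vv'$. Thus all vertices of $T$ are unique in $\chi^\downarrow$.

The coloring $\chi^\downarrow$ is equitable by Lemma 5, so it is discrete. By Lemma 6(b), $\chi$ is discrete. □

**Lemma 8** (From a triangle to one vertex). *Let $X$ be ordinary. If the vertices of a triangle form a base of $X$, then $L^4(X)$ has a one-vertex base.*

*Proof.* Let the triangle be $uvw$. By (T), we may assume that $u$ has a neighbor $z$ outside it. In $Y=L(X)$, the vertex $s=uv$ has the three distinct neighbors $a=uw$, $b_1=vw$ and $b_2=uz$. By Lemma 7, $\{s,a\}$ is a base of $Y$. For $j=1,2$, define

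$$
\begin{aligned}
&e=\{s,a\},\quad f_j=\{s,b_j\} &&\text{in } V(L(Y)),\\
&p_j=\{e,f_j\} &&\text{in } V(L^2(Y)),\\
&x=\{p_1,p_2\} &&\text{in } V(L^3(Y)).
\end{aligned}
$$

Let $\chi_3$ be an equitable coloring of $L^3(Y)$ in which $x$ is unique. Put $\chi_i=\chi_{i+1}^\downarrow$ for $i=2,1,0$. These colorings are equitable by Lemma 5. We apply (P) three times.

1. The set $\{p_1,p_2\}$ is a union of $\chi_2$-classes, since it consists of the endpoints of $x$.
2. The sets $\{e\}$ and $\{f_1,f_2\}$ are unions of $\chi_1$-classes. They consist of the vertices lying on both, and on exactly one, of $p_1,p_2$.
3. The vertices $s$ and $a$ are unique in $\chi_0$. Indeed, $s$ is the only vertex on both $f_1$ and $f_2$, and $a$ is the only other vertex on $e$.

Since $\{s,a\}$ is a base, $\chi_0$ is discrete. We now go back up with Lemma 6, which applies at every level by Lemma 4(b). As $e$ is unique, $\chi_1$ is discrete. The adjacent edges $p_1,p_2$ then have different colors by Lemma 6(a), so both are unique by item 1. Hence $\chi_2$ is discrete. As $x$ is unique, $\chi_3$ is discrete. Thus $\{x\}$ is a base of $L^3(Y)=L^4(X)$. □

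*Proof of Theorem 1.* All iterates of $G$ are ordinary by Lemma 4(b). For $0\le i\le n-3$, we construct a connected subgraph $G_i$ of $L^i(G)$ that has $n-i$ vertices, whose vertex set is a base of $L^i(G)$, and that contains a triangle if $i\ge1$.

Take $G_0=G$. For $i\le n-4$, the graph $G_i$ has a vertex of degree at least three. This holds by assumption if $i=0$, and by (T) otherwise. Extend three edges at this vertex to a spanning tree $T_i$ of $G_i$, and put $G_{i+1}=L(T_i)$. This subgraph of $L^{i+1}(G)$ is connected, has $n-i-1$ vertices and contains a triangle. Its vertex set is a base by Lemma 7.

The last graph $G_{n-3}$ is a triangle, so a triangle forms a base at depth $n-3$. The same holds at every later depth. Indeed, by (T) we can enlarge such a base to the vertex set of a subgraph $K_{1,3}$. By Lemma 7, its three edges form a base at the next depth, and they are pairwise adjacent. Since $r-4\ge n-3$, Lemma 8 applies to $X=L^{r-4}(G)$. □

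### B.3 COUNTING COMPONENTS WITH 3-WL

**Lemma 9** (Component counts). *Let $Z$ be a connected graph that is exceptional or has a one-vertex base. If $Y\equiv_{3\text{-WL}}Y'$, then $m_Z(Y)=m_Z(Y')$.*

*Proof.* Write $C_x$ for the component containing a vertex $x$. Call $x$ an *anchor* if $C_x\cong Z$ and, in case $Z$ is ordinary, $\{x\}$ is a base of $C_x$. All components isomorphic to $Z$ contain the same positive number of anchors. It therefore suffices to show that $Y$ and $Y'$ have equally many anchors.

Diagonal colors occur only on the diagonal, so there is a bijection $x\mapsto x'$ from $V(Y)$ to $V(Y')$ with $c(x,x)=c(x',x')$. By symmetry, we need only show that $x'$ is an anchor whenever $x$ is. Fix an anchor $x$. Color the disjoint union $Y\sqcup Y'$ by $\rho(v)=c(x,v)$ on $Y$ and $\rho(v)=c(x',v)$ on $Y'$. This coloring has three properties.

- **(i)** *The set $\{x,x'\}$ is a color class,* because $c$ records equality.
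- **(ii)** *Each color occurs equally often in $Y$ and $Y'$,* by stability at $(x,x)$ and $(x',x')$.
- **(iii)** *The coloring is equitable.* By stability, $\rho(v)$ determines the multiset of pairs $(\rho(w),c(w,v))$, with $w$ in the same graph as $v$. The second entry says whether $w$ is adjacent to $v$.

By (ii), there is a $\rho$-preserving bijection $\beta:V(Y)\to V(Y')$, and $\beta(x)=x'$ by (i). By (i), (iii) and induction on $t$, the vertices within distance $t$ of $\{x,x'\}$ form a union of color classes. Hence $\beta$ maps $V(C_x)$ onto $V(C_{x'})$. It preserves degrees by (iii). If $Z$ is exceptional, Lemma 4(a) gives $C_{x'}\cong Z$, so $x'$ is an anchor.

Otherwise $\{x\}$ is a base of $C_x$. Then $\rho$ is discrete on $C_x$, and therefore also on $C_{x'}$. In either component, $v$ is adjacent to $w$ exactly when $v$ has a neighbor of color $\rho(w)$. By (iii), this depends only on $\rho(v)$ and $\rho(w)$. So $\beta$ restricts to an isomorphism $C_x\to C_{x'}$ taking $x$ to $x'$, and $x'$ is an anchor. □

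### B.4 IDENTIFYING ARBITRARY GRAPHS

*Proof of Theorem 2.* Isomorphic graphs have isomorphic iterates, which gives the forward implication. Conversely, assume equivalence at depths $0$ and $r$. Then $H$ also has $n$ vertices, so it suffices to prove $m_C(G)=m_C(H)$ for every connected graph $C$ with at most $n$ vertices.

If $C$ is exceptional, this is Lemma 9 applied to $G$ and $H$.

If $C$ is ordinary, put $Z=L^r(C)$. This graph is connected and has a one-vertex base by Theorem 1. Suppose that $D$ is connected and $L^r(D)\cong Z$. For each $j<r$, the graph $L^j(D)$ is connected and has an edge. The graph $L^j(C)$ is ordinary, so it is neither $K_3$ nor $K_{1,3}$. Applying Whitney's theorem for $j=r-1,\dots,0$ gives $D\cong C$. Thus the components isomorphic to $Z$ at depth $r$ come exactly from the components isomorphic to $C$ at depth zero. By Lemma 9,

$$m_C(G)=m_Z(L^r(G))=m_Z(L^r(H))=m_C(H).\qquad\square$$

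*Proof of Corollary 3.* Suppose $Y\approx Y'$, with bijection $x\mapsto x'$. The graphs have equal order. For each $x$, color refinement on $Y\sqcup Y'$, with $x$ and $x'$ given the same mark, yields a coloring with properties (i)–(iii). The proof of Lemma 9 uses only the bijection and these properties. Hence that lemma and the proof of Theorem 2 hold for $\approx$. □
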